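# How Locally Adaptive Is Gradient Boosting with Random Histogram Transforms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the local adaptivity of gradient boosting with random histogram transforms when every base learner is trained on the whole domain. For the locally Hölder classes of Hang (2021), whose rough regions are layers along the boundary, we find the best possible excess risk up to logarithmic factors. One bin width and one learning rate attain it. The matching lower bound lets an oracle choose both anew in every round and select the iterate in hindsight, provided the training error has not fallen markedly below the noise level. The rate lies between Hang's rates for parallel ensembles and for regionally stopped boosting, and can differ from both by powers of the sample size. The gain comes from cells truncated by the boundary. It disappears for rough regions in the interior and, in dimension at least two, for layers thicker than an explicit threshold.

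## 1 Introduction

Ensemble methods combine simple learners either in parallel, by averaging, or sequentially, by fitting each learner to the residuals of its predecessors [10]. Randomly rotated and shifted histograms are a convenient base learner for comparing the two principles. Their average is the *parallel ensemble histogram transform* (PEHT) [13], and gradient boosting with them is the *boosted histogram transform* (BHT) [6].

Hang [12] made this comparison for targets whose Hölder exponent varies over the domain. That paper introduces an adaptive variant, ABHT, whose risk bound is below a lower bound for PEHT when the rough regions are small. However, ABHT fits residuals, changes its bin width between stages, and withdraws regions from training, all at once. Its analysis also replaces the boosting iteration by empirical risk minimization. This leaves open how much of the advantage is due to gradient boosting, and whether the bound for ABHT can be reached without withdrawing regions.

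We answer these questions for the actual boosting iteration. There are three contributions.

*(i)* We prove that plain BHT is partially adaptive on the classes of [12]. For thin rough layers, its risk is polynomially smaller than the lower bound given there for PEHT.

*(ii)* We prove a matching lower bound for arbitrary feedback rules for the bin widths and learning rates, up to the point where the training error falls below the noise level. Thus changing the bin width gains at most logarithms in the worst case, and a polynomial gap to ABHT remains.

*(iii)* We show that the adaptivity is a boundary effect. For a rough cube in the interior, the lower bound has the order of the risk of a single histogram.

Sections 2 and 3 describe the setting and the algorithms. Section 4 states the theorems and relates them to earlier work. Section 5 contains the error analysis, and Section 6 the proofs.

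## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X=[0,1]^d$, let $\mu$ be Lebesgue measure restricted to $\mathcal X$, and let $\mu_n$ be the empirical measure of the inputs. We write $\|\cdot\|,\langle\cdot,\cdot\rangle$ for $L_2(\mu)$ and $\|\cdot\|_n,\langle\cdot,\cdot\rangle_n$ for $L_2(\mu_n)$. Put
$$\ell=\log n,\qquad \nu(s)=1/(ns^d).$$
Constants $c,C>0$ depend only on $d$, the Hölder exponents, the noise law and the parameter $\delta$ of Section 3, and $n$ is always sufficiently large. We write $a\preceq b$ if $a\le\ell^Cb$. *With high probability* (w.h.p.) means with probability at least $1-C/\ell$. A hat denotes the Fourier transform, and
$$\|g\|_\pm^2=\int|\hat g(\omega)|^2(1+|\omega|)^{\pm(d+1)}\,d\omega .$$

### 2.2 Least Squares Regression

We observe $Y_i=f(X_i)+\varepsilon_i$, $i\le n$, where $|f|\le1$ and the $X_i$ are independent and uniform on $\mathcal X$. The $\varepsilon_i$ are i.i.d., independent of the inputs, centered and sub-Gaussian, with variance $\sigma^2>0$. As in [12], the final predictor is clipped, here to $[-1,1]$. Its excess risk is $\mathcal E(g)=\|\operatorname{clip}g-f\|^2$.

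### 2.3 Histogram Transforms

A transform of width $h$ is $H(x)=Rx/h+b$, with $R$ a uniform rotation and $b$ independent and uniform on $[0,1]^d$. Its cells are the cubes $A=H^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. Expectation over $H$ is $\mathbb E_h$.

For a vector $u$ indexed by the sample, $P_Hu$ is the function equal to the sample mean of $u$ on each nonempty cell and to zero on the other cells. On the sample, $P_H$ is an orthogonal projection. The same operator for the dyadic cubes of side $s$ is denoted by $\Pi_s$.

### 2.4 Locally Hölder Classes

Let $0<\alpha_1<\dots<\alpha_K\le1$ and $0=w_0<w_1<\dots<w_K=1/2$, and put $B_k=[w_{k-1},1-w_{k-1}]^d$. Define
$$\mathcal F=\{f:\ |f|\le1,\ \ |f(x)-f(y)|\le|x-y|^{\alpha_k}\text{ for all }k\text{ and }x,y\in B_k\}.$$
This is the Hölder ball of [12, Assumption 2]. The inner cubes are smoother, so small rough regions are thin boundary layers. The $w_k$ may depend on $n$, and all bounds are uniform in them.

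**Assumption 1.** For every $k\ge1$, $w_k\ge n^{-1/(2\alpha_k+d+1)}$.

Equivalently, $w_k$ is at least the bin width $(nw_k)^{-1/(2\alpha_k+d)}$ that a single histogram would use for that layer.

## 3 Boosting Histogram Transforms with a Schedule

Starting from $g_0=0$, gradient boosting computes
$$r_{t-1}=(Y_i-g_{t-1}(X_i))_{i\le n},\qquad g_t=g_{t-1}+\rho_tP_tr_{t-1},\qquad P_t=P_{H_t}.$$
Fix $\delta\in(0,1/2)$, arbitrarily small. A *schedule* is any measurable, possibly randomized, rule that chooses
$$h_t\in[n^{-(1-\delta)/d},1/2],\qquad\rho_t\in[0,1]$$
from the data and $H_1,\dots,H_{t-1}$. A fresh transform $H_t$ of width $h_t$ is then drawn. The rule may be designed with knowledge of $f$. The lower limit on $h_t$ asks only that a full cell hold $n^\delta$ points on average. BHT is the case of constant $h_t$ and $\rho_t$.

## 4 Main Results

Define the *boundary gain*
$$G(s,w)=\begin{cases}1/w,&d=1,\\ \max\{1,s/w^2\},&d\ge2.\end{cases}$$
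Let $s_k$ solve $nw_ks_k^{2\alpha_k+d}G(s_k,w_k)^{d/(d+1)}=1$, and put
$$G_k=G(s_k,w_k),\qquad\Psi=\max_k w_ks_k^{2\alpha_k}.$$
With $\bar s_k=s_kG_k^{1/(d+1)}$, Assumption 1 gives
$$s_k\le w_k\wedge n^{-1/(d+3)},\qquad1\le G_k\le1/w_k,\qquad w_ks_k^{2\alpha_k}=\nu(\bar s_k).\tag{1}$$

### 4.1 Upper Bound for BHT

**Theorem 1.** *Let Assumption 1 hold. Run BHT with $h=1/2$, $\rho=n^{-8}$ and $T=\lceil(n\Psi)^{(d+1)/d}/\rho\rceil$. For every $f\in\mathcal F$, w.h.p.,*
$$\mathcal E(g_T)+\|g_T-f\|_n^2\preceq\Psi .$$

We have not tried to optimize the learning rate.

### 4.2 Lower Bounds for All Schedules

**Theorem 2.** *Let Assumption 1 hold. For each large $n$ there is an $f\in\mathcal F$ such that, for every schedule, w.h.p. we have $\mathcal E(g_T)\succeq\Psi$ simultaneously for all $T$ with*
$$\|r_T\|_n^2\ge\sigma^2-n^{-\delta}.\tag{2}$$

By the triangle inequality, w.h.p. every iterate violating (2) has $\|g_T-f\|_n^2\ge cn^{-2\delta}$. For $\delta<\alpha_1/(d+3)$ this is polynomially larger than $\Psi$. Hence the iterate of Theorem 1 satisfies (2). Moreover, for the loss $\mathcal E(g)+\|g-f\|_n^2$, the two theorems match with no condition on $T$.

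**Theorem 3.** *Let $\alpha\in(0,1]$, and let $Q$ be the centered cube of volume $m\in[n^{\delta-d/(2\alpha+2d)},1]$. There is an $f$ supported in $Q$, with $|f|\le1$ and $\alpha$-Hölder constant at most one, such that for every schedule, w.h.p. all $T$ satisfying (2) have*
$$\mathcal E(g_T)\succeq m(nm)^{-2\alpha/(2\alpha+d)}.$$

The right side has the order of $\inf_h\{\nu(h)+mh^{2\alpha}\}$, the usual bound for one histogram.

### 4.3 Comparison with PEHT and ABHT

Let $\beta_k=2\alpha_k/(2\alpha_k+d)$. The lower bound for PEHT in [12, Theorem 2] has the order $\Psi_{\rm E}$ below. The upper bound for ABHT in [12, Theorem 1] has the order $\Psi_{\rm A}$, up to an arbitrarily small power of $n$:
$$\Psi_{\rm E}=\max_kw_k(nw_k)^{-\beta_k},\qquad\Psi=\max_kw_k\big(nw_kG_k^{d/(d+1)}\big)^{-\beta_k},\qquad\Psi_{\rm A}=\max_kw_kn^{-\beta_k}.$$
Our proofs use neither of those theorems. Comparing the formulas layer by layer gives three conclusions.

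- For $d=1$, the term of $\Psi$ is exactly the geometric mean of the other two.
- For $d\ge2$, it improves on the term of $\Psi_{\rm E}$ if and only if $w_k<n^{-1/(4\alpha_k+2d+1)}$.
- In every dimension, it exceeds the term of $\Psi_{\rm A}$ by a factor of at least $w_k^{-\beta_k/(d+1)}$.

For example, with $K=2$, $\alpha_1=1/4$ and $\alpha_2=1$ the orders are as follows.

| $d$ | $w_1$ | $\Psi_{\rm E}$ | $\Psi$ | $\Psi_{\rm A}$ |
|---|---|---|---|---|
| 1 | $n^{-1/3}$ | $n^{-5/9}$ | $n^{-11/18}$ | $n^{-2/3}$ |
| 2 | $n^{-1/6}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-11/30}$ |
| 2 | $n^{-2/7}$ | $n^{-3/7}$ | $n^{-61/133}$ | $n^{-17/35}$ |

### 4.4 Comments and Discussions

The closest work is [12], which regards BHT as non-adaptive but proves no lower bound for it. The rates in [6] concern a single global exponent. Linear estimators are known to be suboptimal on spatially inhomogeneous classes [8]. That theory does not yield Theorem 2: feedback makes $g_T$ nonlinear in $Y$, and the schedule knows the target. More recently, [20] shows that one global leaf size cannot give CART optimal pointwise rates at two points of different smoothness. The paper [14] separates joint refitting from averaging of random trees, with tuning fixed before the data are drawn. Neither treats boosting paths.

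Boosting of data-independent partitions with a small learning rate is known to behave like kernel gradient descent [7, 18], whose spectral analysis is standard [5, 16]. The new part of Theorem 1 is the analysis of this kernel near the boundary. For averages of random trees, the boundary is a source of bias [2], whereas here it improves the rate. In one dimension the mechanism resembles the endpoint weighting of the Anderson–Darling statistic [1].

We also borrow the rotational averaging of Fourier transforms of polyhedra [4], the energy method of subspace correction [19], the local polynomial argument behind sampling inequalities [15], and the symmetrization in [11, Theorem 11.2].

## 5 Error Analysis

### 5.1 Analysis of Truncated Cells

A cell cut by the boundary contains few points, so its mean reacts strongly to local residuals. The next two propositions measure this effect from both sides. Let $\mathbf n=(1,0,\dots,0)$ and $U_w=[w/8,w]\times[1/4,3/4]^{d-1}$. For a finite signed measure $\zeta$, put
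$$D_h(\zeta)=\mathbb E_h\sum_{A:\,\mu(A)>0}\zeta(A)^2/\mu(A).$$

**Proposition 1.** *If $h\in[1/n,1/2]$, $w\in[1/n,3/4]$ and $\zeta$ is supported in $U_w$, then*
$$D_h(\zeta)\preceq h^{-d-1}\int\frac{|\hat\zeta(\omega)|^2\,\Gamma_w(\omega)}{(1+|\omega|)^{d+1}}\,d\omega,$$
*where*
$$\Gamma_w(\omega)=1+\frac1w\min\Big\{1,\frac{|\langle\omega,\mathbf n\rangle|+w^{-1}\log(2+|\omega|)}{|\omega|}\Big\}.$$

Thus oscillations parallel to the boundary gain the least. They exist only for $d\ge2$, which explains the two cases in $G$.

Let $\|g\|_{\mathcal K}^2$ be the infimum of $\mathbb E_{1/2}\sum_Aa_{H,A}^2(\mu(A)+1/n)$ over all representations $g=\mathbb E_{1/2}\sum_Aa_{H,A}\mathbf 1_A$ on $\mathcal X$. The sums run over the $O(1)$ cells meeting $\mathcal X$.

**Proposition 2.** *Let $w\in[n^{-1/d},1/2]$, and let $\phi$ be smooth with support in $[-2w,2w]\times[-2,3]^{d-1}$. With $\Omega=|\omega|+1/w$ and $j=\min\{d,2\}$,*
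$$\|\phi\|_{\mathcal K}^2\le C\min\Big\{\int|\hat\phi|^2\Omega^{d+1}d\omega,\ \ w^j\int|\hat\phi|^2\Omega^{d+j}d\omega\Big\}.$$

### 5.2 Bounding the Approximation Error

**Proposition 3.** *Let Assumption 1 hold and $\tau\asymp(n\Psi)^{(d+1)/d}$. For each $f\in\mathcal F$ there is a $\phi$ with $\|f-\phi\|^2+\|\phi\|_{\mathcal K}^2/\tau\le C\Psi$.*

### 5.3 Error Analysis for Arbitrary Schedules

Fix a constant $\gamma>0$ with $3\gamma\le\min\{\delta,1/(d+1)\}$. Let $\underline h$ and $\eta$ be powers of $1/2$ with $\nu(\underline h)\asymp n^{-\gamma}$ and $\nu(\eta)\asymp n^{-\gamma/2}$. All widths exceed $\underline h$, and $\eta/\underline h\le n^{-c}$. A *scale* is a power of $1/2$ in $[\eta,n^{-\gamma}]$.

We measure the amount of training at resolution $s$ by
$$\theta_T(s)=\sum_{t\le T}\rho_t\min\{1,(s/h_t)^{d+1}\},\qquad\Theta_T(s)=\sum_{t\le T}\rho_t\min\{(s/h_t)^{d/2},(s/h_t)^{d+1}\}.$$
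The second quantity also charges narrow bins for the noise they add. For $s\le S$,
$$\theta_T(s)\le\Theta_T(s),\qquad(s/S)^{d+1}\Theta_T(S)\le\Theta_T(s)\le(s/S)^{d/2}\Theta_T(S).\tag{3}$$

Let $U$ be a union of dyadic cubes of side $\underline h$, at distance at least $\underline h$ from $\partial\mathcal X$. Call it *$\kappa$-regular* if $D_h(\zeta)\le\kappa h^{-d-1}\|\zeta\|_-^2$ for all $\zeta$ on $U$ and all $h\in[\underline h,1/2]$. To compare values on and off the sample, put
$$[g]_U^2=\sum_{Q\subset U}\frac1{\mu(Q)}\iint_{Q\times Q}(g(x)-g(y))^2\,d\mu(x)\,d\mu_n(y),$$
where $Q$ runs over the dyadic cubes of side $\eta$.

**Proposition 4 (stability).** *Let $U$ be $\kappa$-regular. W.h.p., for all scales $S$ and times $T$ with $\|f\|_n^2\le\nu(S)$ and $\Theta_T(S)\le1$,*
$$\|g_T\|_n^2+\sum_{t\le T,\ h_t\ge S}\rho_t\|P_tr_{t-1}\|_n^2\preceq\nu(S),\tag{4}$$
$$[g_T]_U^2\preceq(\eta/\underline h)\big(1+\kappa(\underline h/S)^{d+1}\big)\nu(S).\tag{5}$$

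**Proposition 5 (noise is fitted).** *There is a constant $C_0$ such that w.h.p. the following holds. If a scale $S\ge\underline h/2$ and a time $T$ satisfy $2^{-d-1}\le\Theta_T(S)\le1$ and $\|f\|_n^2\le\ell^{-C_0}\nu(S)$, then*
$$\|\operatorname{clip}g_T\|^2\ge\ell^{-C_0}\nu(S).$$
*If also $S\le\underline h$, then $\|r_T\|_n^2\le\|Y\|_n^2-\ell^{-C_0}\nu(S)$.*

**Proposition 6 (hidden targets).** *Let $w\in[n^{-1/(d+1)},3/4]$, and let $\phi$ be supported in $[w/4,3w/4]\times[1/4,3/4]^{d-1}$. Suppose that for some $s_0$ and all $h\in[\underline h,1/2]$,*
$$\|\phi\|^2\asymp\nu(s_0),\qquad s_0\vee\|\phi\|_\infty\le n^{-2\gamma},\qquad D_h(\phi\mu)\preceq(s_0/h)^{d+1}\|\phi\|^2.$$
*Then there is an $a\in[\ell^{-C},\ell^{-1}]$ such that, for the target $f=a\phi$ and every schedule, w.h.p. $\mathcal E(g_T)\ge\|f\|^2/4$ for all $T$ satisfying (2).*

## 6 Proofs

### 6.1 Auxiliary Results

We use three standard results.

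*Relative deviations* [3, Theorem 5.1]. With probability at least $1-1/n$, every intersection $B$ of at most $2d$ half-spaces satisfies
$$\mu_n(B)\le2\mu(B)+\ell^2/n,\qquad\mu(B)\le2\mu_n(B)+\ell^2/n.\tag{6}$$
We work on this event. For nonempty cells, $\mu_n(A)$ and $\mu(A)+1/n$ then agree up to powers of $\ell$, so $\|P_Hu\|\preceq\|u\|_n$. If $\mu(B)\ge3\ell^2/n$, the two measures of $B$ agree up to a factor $3$.

*Hanson–Wright inequality* [17]. For a fixed matrix $B$,
$$\mathbb P\big(|\varepsilon^\top B\varepsilon-\sigma^2\operatorname{tr}B|>x\big)\le2\exp\big(-c\min\{x^2/\|B\|_F^2,\ x/\|B\|_{\rm op}\}\big).$$

*Polynomial approximation* ([9] and the Sobolev embedding). For continuous $g$ and disjoint cubes $Q$ of side $u\le1$, there are polynomials $p_Q$ of degree at most $d$ with
$$\sum_Qu^d\sup_Q|g-p_Q|^2\le Cu^{d+1}\|g\|_+^2.\tag{7}$$

We also need two elementary facts about random transforms. First, for fixed $R$, the grid vertices $v$ satisfy
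$$\mathbb E_b\sum_vF(v)=h^{-d}\int F(v)\,dv.\tag{8}$$
Second, let $\mathbf e_1,\dots,\mathbf e_d$ be the grid axes and write $\omega_i=\langle\omega,\mathbf e_i\rangle$. On the event that $|\omega_1|$ is the largest coordinate, $(\omega_2,\dots,\omega_d)$ has density at most $C|\omega|^{1-d}$. Integrating these coordinates gives
$$\mathbb E_R\prod_i\operatorname{sinc}^2(h\omega_i/2)\le C(1+h|\omega|)^{-d-1}.\tag{9}$$

**Lemma 1.** *For every design of $n$ or $2n$ points, dyadic $s$ and $h\le1/2$,*
$$\mathbb E_h\operatorname{tr}\big(P_H(I-\Pi_s)\big)=\mathbb E_h\sum_{A\text{ nonempty}}\frac{\|(I-\Pi_s)\mathbf 1_A\|_n^2}{\mu_n(A)}\le C\ell sh^{-d-1}.$$

*Proof.* Put $u=\sqrt d\,s$. If $u>h/2$, bound each of the $O(h^{-d})$ terms by one. Otherwise, the numerator is at most the mass of the points of $A$ within $u$ of a face, because all other points lie in dyadic cubes contained in $A$.

Fix $R$, write $A=[y,y+h)\times A'$ in rotated coordinates, and consider the face at $y$. For $y\in[y_0,y_0+h/2]$, the function $F(y)=1/n+\mu_n([y,y_0+h)\times A')$ is at most $3\mu_n(A)$. So this face contributes at most
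$$3\,\frac{F(y)-F(y+u)}{F(y)}\le3\log\frac{F(y)}{F(y+u)}.$$
The integral over $y$ telescopes to at most $3u\log(n+1)$. There are $O(1/h)$ relevant intervals, and the position of $A'$ ranges over a bounded set. Sum over the faces and apply (8). ∎

### 6.2 Proofs Related to Section 5.1

Orient the axes so that $c_i=-\langle\mathbf e_i,\mathbf n\rangle\ge0$. Both propositions reduce to estimates of
$$J_{h,u}(\omega)=\mathbb E_R\prod_ip_i,\qquad p_i=\frac{b_i}{b_i^2+\omega_i^2},\qquad b_i=\frac1h+\frac{c_i}u.$$

*Proof of Proposition 1.* Subdividing every cell into a fixed number of equal cubes can only increase $D_h$. We may therefore assume $h\le1/(8\sqrt d)$. A cell meeting $U_w$ then crosses no face of $\mathcal X$ other than $x_1=0$.

Write such a cell as $A=v+\sum_i[0,h]\mathbf e_i$. Then $v_1\in(u/2,u]$ for one of $O(\ell)$ dyadic numbers $u\in[w/8,1]$. With $l_i=\min\{h,u/c_i\}\asymp1/b_i$,
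$$v+\sum_i[0,l_i/(2d)]\mathbf e_i\ \subset\ A\cap\mathcal X\ \subset\ v+\sum_i[0,l_i]\mathbf e_i\ \subset\ A.$$
Hence $\mu(A)\ge c\prod l_i$, and $\zeta(A)$ is the $\zeta$-measure of the box with sides $l_i$. Extend the integral (8) to all $v$ and apply Plancherel's identity. Since $\min\{l_i,2/|\omega_i|\}^2/l_i\le Cp_i$,
$$D_h(\zeta)\le Ch^{-d}\sum_u\int|\hat\zeta|^2J_{h,u}\,d\omega.$$

For $|\omega|\le1$, use $J_{h,u}\le1$. For $|\omega|>1$, put $\bar b=1/h+1/u$. Then $p_i\le\bar p(\omega_i)$, where $\bar p(x)=\min\{1,1/|x|,\bar b/x^2\}$, and
$$\int\bar p\le C\ell,\qquad\int_{|x|\le|\omega|}|x|\,\bar p(x)\,dx\le C\bar b\log(2+|\omega|).$$
By symmetry we may restrict to the event that $|\omega_1|$ is largest. There $p_1\le d\,b_1/|\omega|^2$, and $\langle\omega,\mathbf n\rangle=-\sum c_i\omega_i$ implies
$$c_1\le\min\Big\{1,\ \frac{\sqrt d}{|\omega|}\Big(|\langle\omega,\mathbf n\rangle|+\sum_{i\ge2}|\omega_i|\Big)\Big\}.$$
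Integrating over $\omega_2,\dots,\omega_d$ gives
$$J_{h,u}\preceq|\omega|^{-d-1}\Big(\frac1h+\frac1u\min\Big\{1,\frac{|\langle\omega,\mathbf n\rangle|+\bar b\log(2+|\omega|)}{|\omega|}\Big\}\Big).$$
As $u\ge w/8$ and $\bar b\le C/(hw)$, the bracket is at most $C\Gamma_w/h$. ∎

*Proof of Proposition 2.* Use $b_i=1+c_i/w$ and $J=J_{1,w}$.

**Step 1: $\|\phi\|_{\mathcal K}^2\le C\int|\hat\phi|^2/J$.** Let $\psi(x)=\psi_0(x_1/w,x_2,\dots,x_d)$, where $\psi_0$ is a fixed smooth cutoff equal to one on $[-2,2]\times[-2,3]^{d-1}$. Each derivative of $\psi$ along $\mathbf e_i$ costs a factor $Cb_i$. Let $\phi_R$ be $\psi$ times the inverse Fourier transform of $\hat\phi\prod_ip_i/J$. Then $\mathbb E_R\phi_R=\phi$.

With $q_R=\partial_{\mathbf e_1}\cdots\partial_{\mathbf e_d}\phi_R$ and the orthant $O=\sum_i[0,\infty)\mathbf e_i$, we have
$$\phi_R(x)=\int q_R(v)\mathbf 1_{v+O}(x)\,dv.$$
If $v$ is a grid vertex, then $v+O$ is a union of cells. So (8) turns this formula into a representation as in the definition of $\|\cdot\|_{\mathcal K}$, with $O(1)$ contributing vertices per grid. For $v\in\operatorname{supp}\psi$, the set $(v+O)\cap\mathcal X$ has extent at most $C/b_i$ along $\mathbf e_i$. Also $1/n\le w^d\le C\prod b_i^{-1}$. The Leibniz rule and Plancherel's identity now give
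$$\|\phi\|_{\mathcal K}^2\le C\,\mathbb E_R\frac{\int q_R^2}{\prod b_i}\le C\,\mathbb E_R\int|\hat\phi|^2\,\frac{\prod p_i^2}{J^2}\prod\frac{b_i^2+\omega_i^2}{b_i}=C\int\frac{|\hat\phi|^2}J.$$

**Step 2: lower bounds for $J$.** Step 1 also applies with $1/2$ in place of $w$. Restricting to $|\omega_2|,\dots,|\omega_d|\le1$ gives $J_{1,1/2}\ge c(1+|\omega|)^{-d-1}$, which proves the first bound. For the second we need $J\ge cw^{-j}\Omega^{-d-j}$. This is immediate for $d=1$.

For $d\ge2$, draw the axes one at a time, each uniformly in the orthogonal complement $V$ of the earlier ones. Let $\omega_V,\mathbf n_V$ be the projections to $V$. Suppose $\dim V\ge3$. Choose orthonormal $\mathbf a,\mathbf a'\in V$ with $\omega_V$ parallel to $\mathbf a$ and $\mathbf n_V=y\mathbf a+y'\mathbf a'$, $y,y'\ge0$. Put $b_0=1+y'/w\le2\Omega$. With probability at least $cb_0/\Omega$, the next axis $\mathbf e$ satisfies
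$$0\le\langle\mathbf e,\mathbf a\rangle\le b_0/(8\Omega),\qquad1/8\le\langle\mathbf e,\mathbf a'\rangle\le1/4.$$
On this event $b_i\in[b_0/8,2b_0]$ and $|\omega_i|\le b_0$, so $p_i\ge c/b_0$. Also $|\langle\mathbf e,\mathbf n\rangle|\le|\mathbf n_V|/2$.

Thus each of the first $d-2$ axes contributes a factor $c/\Omega$, and the last plane still has $|\mathbf n_V|\ge c$. With probability at least $1/3$, both remaining axes have $c_i\ge|\mathbf n_V|/2$, and hence $p_i\ge c/(w\Omega^2)$. Multiplying gives $J\ge cw^{-2}\Omega^{-d-2}$. ∎

### 6.3 Proofs Related to Sections 5.2 and 4.1

*Proof of Proposition 3.* Let $B_{K+1}$ be the center of $\mathcal X$, and let $\pi_B$ be the nearest-point projection onto a box $B$. Shrink $B_k$ to $B_{k+1}$ by moving one face at a time. Telescoping writes $f$ on $\mathcal X$ as a constant plus $2dK$ differences $f\circ\pi_B-f\circ\pi_{B'}$.

By symmetry, consider a difference that belongs to the face $x_1=0$ and the index $k$, and drop that index. It is bounded by $w^\alpha$, is $\alpha$-Hölder on $\mathbb R^d$, and vanishes for $x_1\ge w$. Multiply it by a $C/w$-Lipschitz cutoff that equals one on $\mathcal X$. This gives an $\alpha$-Hölder function $u$ with constant $C$, supported in $[-w,w]\times[-1,2]^{d-1}$.

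Let $u_s$ be its mollification at scale $s=s_k\le w$. Then $\|u-u_s\|^2\le Cws^{2\alpha}$, and derivatives of $u_s$ of order $i\ge1$ are $O(s^{\alpha-i})$. Therefore
$$\int|\hat u_s|^2\Omega^p\le Cws^{2\alpha-p}$$
for even $p\ge2$, and by Cauchy–Schwarz for odd $p\ge3$. Proposition 2 and (1) give
$$\|u_s\|_{\mathcal K}^2\le Cw_ks_k^{2\alpha_k}\bar s_k^{-d-1}\le C\Psi\tau.$$
The constant function has $\mathcal K$-norm $O(1)$, which is dominated by the middle expression for $k=K$. Sum the pieces. ∎

*Proof of Theorem 1.* Put $\tau=\rho T\le2n^2$ and $\bar P=\mathbb E_{1/2}P_H$.

**Step 1: averaging the transforms.** Given the data, $r_t$ has mean $\bar r_t=(I-\rho\bar P)^tY$. So $g_T$ has mean $\bar g=\bar Pa$, where $a=\rho\sum_{t<T}\bar r_t$. We have
$$r_t-\bar r_t=(I-\rho\bar P)(r_{t-1}-\bar r_{t-1})-\rho(P_t-\bar P)r_{t-1}.$$
The last term is conditionally centered and $\|r_t\|_n\le\|Y\|_n$. Hence $\mathbb E\|r_t-\bar r_t\|_n^2\le\rho\tau\|Y\|_n^2$. Now
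$$g_T-\bar g=\rho\sum_t(P_t-\bar P)r_{t-1}+\rho\sum_t\bar P(r_{t-1}-\bar r_{t-1}).$$
In both $\|\cdot\|$ and $\|\cdot\|_n$, its mean square is $\preceq\rho\tau^3\|Y\|_n^2\preceq n^{-2}$. It remains to treat $\bar g$.

**Step 2: error on the sample.** Lemma 1 with $s\asymp\tau^{-1/(d+1)}$ gives
$$\operatorname{tr}\min\{1,\tau\bar P\}\le\operatorname{tr}\Pi_s+\tau\operatorname{tr}\big(\bar P(I-\Pi_s)\big)\preceq n\Psi.\tag{10}$$
For any $\phi$, Cauchy–Schwarz and (6) give $|\langle\phi,u\rangle_n|\preceq\|\phi\|_{\mathcal K}\|\bar P^{1/2}u\|_n$ for all $u$. So on the sample,
$$\phi=\bar P^{1/2}y\quad\text{for some }y\text{ with }\|y\|_n\preceq\|\phi\|_{\mathcal K}.\tag{11}$$

Take $\phi$ from Proposition 3 and split $Y=\bar P^{1/2}y+(f-\phi)+\varepsilon$. On the sample, $\bar g=F(\bar P)Y$ with $F(\lambda)=1-(1-\rho\lambda)^T$. This function satisfies $F\le\min\{1,\tau\lambda\}$ and $\lambda(1-F)^2\le1/\tau$. Also $\|\bar g\|_{\mathcal K}^2\preceq\langle a,\bar Pa\rangle_n$ by (6). Treating the three parts of $Y$ separately gives
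$$\|\bar g-f\|_n^2+\frac{\|\bar g\|_{\mathcal K}^2}\tau\preceq\frac{\|y\|_n^2}\tau+\|f-\phi\|_n^2+\langle\varepsilon,F(\bar P)\varepsilon\rangle_n.$$
By (10) and Markov's inequality, the right side is $\preceq\Psi$ w.h.p.

**Step 3: excess risk.** Draw $n$ further inputs, with empirical norm $\|\cdot\|_n'$. Chebyshev's inequality gives $\mathcal E(\bar g)\le2\|\operatorname{clip}\bar g-f\|_n'^2+\ell^2/n$ w.h.p.

Apply (10) and (11) to the pooled sample. On it, the ball $\|g\|_{\mathcal K}^2\le\ell^C\tau\Psi$ from Step 2 lies in an ellipsoid with semi-axes at most $n^2$. All but $N\preceq n\Psi$ of these semi-axes are $\preceq\sqrt\Psi$. Hence the functions $\operatorname{clip}g-f$ have a net of radius $\preceq\sqrt\Psi$, consisting of $e^{CN\ell}$ functions bounded by $2$.

Condition on the unordered pairs of original and new inputs. For each net element $u$, Hoeffding's inequality for the random swaps gives
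$$\mathbb P\big(\|u\|_n'>\|u\|_n+\sqrt x\big)\le e^{-nx/8}.$$
Take $x=(N+1)\ell^2/n$ and a union bound. Then $\|\operatorname{clip}\bar g-f\|_n'\preceq\|\bar g-f\|_n+\sqrt\Psi$. ∎

### 6.4 Proofs Related to Section 5.3

The labels $\lfloor H(X_i)\rfloor$ are determined by polynomially many affine inequalities in $(R/h,b)$. So transforms of width at least $\underline h$ induce at most $n^C$ labelings of the sample. The same holds jointly for the translates used in Lemma 3.

**Lemma 2.** *Let $\tilde f$ be a vector determined by the design. W.h.p., for all scales $s$ and all transforms of width $h\in[\underline h,1/2]$:*

*(a) $\|P_H\varepsilon\|_n^2+\|P_H\Pi_s\varepsilon\|_n^2\preceq\nu(h)$ and $\|\Pi_s\varepsilon\|_\infty^2\preceq\nu(s)$;*

*(b) $\mathbb E_h\|P_H(I-\Pi_s)\varepsilon\|_n^2\preceq(s/h)^{d+1}\nu(s)$;*

*(c) $|\langle\tilde f,P_H\varepsilon\rangle_n|\preceq\|\tilde f\|_n/\sqrt n$;*

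*(d) $\langle\Pi_s\varepsilon,P_H\varepsilon\rangle_n\ge c\,\nu(h\vee s)$ if $h\le n^{-\gamma}$.*

*Proof.* Given the design, w.h.p. $\langle\varepsilon,u\rangle_n^2\le\ell^2\|u\|_n^2/n$ for any $n^C$ fixed vectors $u$. This proves (c). Since $\|P_Hu\|_n^2=\sum_A\langle u,\mathbf 1_A\rangle_n^2/\mu_n(A)$, it also proves (a), and with Lemma 1 it proves (b).

For (d), the matrix $B=\Pi_sP_H$ has $\|B\|_{\rm op}\le1$ and $\operatorname{tr}B=\|B\|_F^2$. Each row sums to one and has at most $Cn(h\vee s)^d$ nonzero entries. Hence $\operatorname{tr}B\ge c(h\vee s)^{-d}\ge cn^\gamma$. Apply the Hanson–Wright inequality and a union bound. ∎

The next lemma shows that no small fitted vector, however it depends on the noise, can shield the noise from a fresh transform.

**Lemma 3.** *There is a constant $C_1$ such that w.h.p. the following holds. For every scale $s$, every $h\in[s\vee\underline h,1/2]$ and every vector $\Delta$ with $\|\Delta\|_n^2\le\ell^{-C_1}\nu(s)$, a random transform of width $h$ satisfies*
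$$\|P_H(\varepsilon+\Delta)\|_n^2\le\ell^{-C_1}(s/h)^{d+1}\nu(s)\tag{12}$$
*with probability at most $\ell^{-5}$.*

*Proof.* Put $M=\lceil\ell^7\rceil$, $N=\lceil\ell\rceil$, $u=s/M$ and $\lambda=(s/h)^{d+1}$. Let $H^i$ be the grid of $H$ translated by $iu\mathbf e_1$, for $1\le i\le M$.

For each $I\subset\{1,\dots,M\}$ of size $d+1$, fix coefficients $(a_i)_{i\in I}$ with $\sum|a_i|=1$ and $\sum a_ii^k=0$ for $0\le k<d$. Define
$$\phi_{A,I}=\sum_{i\in I}a_i\mathbf 1_{A+iu\mathbf e_1},\qquad|v|_I^2=h^{-d}\sum_A\langle v,\phi_{A,I}\rangle_n^2.$$
By (6), $|v|_I\le2\max_{i\in I}\|P_{H^i}v\|_n$.

**Step 1: $\mathbb E_h|\Delta|_I^2\le C\lambda\|\Delta\|_n^2$.** By Taylor's formula, the difference operator has Fourier multiplier at most $\min\{1,(s|\omega|)^d\}$ in modulus. Since $2d\ge d+1$, (8) and (9) give
$$\mathbb E_h|\Delta|_I^2\le C\lambda\int\frac{|\widehat{\Delta\mu_n}(\omega)|^2\,d\omega}{(1+s^2|\omega|^2)^{(d+1)/2}}=C'\lambda\iint s^{-d}e^{-|x-y|/s}\Delta(x)\Delta(y)\,d\mu_n\,d\mu_n.$$
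The kernel has bounded row integrals by (6), so Schur's test proves the claim.

**Step 2: the noise is visible.** Split each cell into slabs of thickness $u$ orthogonal to $\mathbf e_1$, numbered from $0$. On slab $k$ of $A$, the function $\phi_{A,I}$ equals $\sum_{i\in I,\,i\le k}a_i$. For some $k$ this sum is at least $1/(2d+2)$ in modulus.

The slabs numbered $k$ in all cells form parallel strips of period $h$. At least $1/(4h)$ of these strips pass within $1/4$ of the center of $\mathcal X$. By (6),
$$\sum_A\|\phi_{A,I}\|_n^2\ge cu/h.$$
Cells with $n\|\phi_{A,I}\|_n^2<n^{\gamma/4}$ contribute a negligible fraction of this sum, since $nuh^{d-1}\succeq n^{\gamma/2}$. For every other cell, the Berry–Esseen theorem with $y=M^{-d-2}$ gives
$$\mathbb P\big(\langle\varepsilon,\phi_{A,I}\rangle_n^2\le y^2\sigma^2\|\phi_{A,I}\|_n^2/n\big)\le2y.$$
Weight these cells by $\|\phi_{A,I}\|_n^2$, and say that $I$ *fails* if the displayed event occurs for more than half of the weight. By Markov's inequality this has probability at most $4y$. If $I$ does not fail, then
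$$|\varepsilon|_I^2\ge M^{-2d-6}\lambda\nu(s).\tag{13}$$

All the $\phi_{A,I}$ vanish outside the slabs numbered $\min I\le k<\max I$. So for successive sets $I_1<\dots<I_N$, the failures involve disjoint observations and are independent. The probability that all $N$ sets fail, for some labeling and some choice of sets, is at most
$$n^CM^{(d+1)N}(4y)^N=n^C(4/M)^N\le1/n.$$
We exclude this event.

**Step 3: conclusion.** Suppose (12) has probability greater than $\ell^{-5}$. Each grid $H^i$ has the law of the grid of $H$. So with probability greater than $\ell^{-5}/2$, at least $M\ell^{-5}/2\ge(d+1)N$ of the $H^i$ satisfy (12). By Step 1 and Markov's inequality, with probability at least $1-\ell^{-5}/2$, all $I$ satisfy $|\Delta|_I^2\le M^{d+2}\lambda\|\Delta\|_n^2$.

Take an $H$ with both properties, and form $N$ successive sets from the indices satisfying (12). One of them satisfies (13). But
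$$|\varepsilon|_I\le|\varepsilon+\Delta|_I+|\Delta|_I\le\big(2+M^{(d+2)/2}\big)\ell^{-C_1/2}\sqrt{\lambda\nu(s)},$$
which is a contradiction for large $C_1$. ∎

From now on we condition on data for which Lemmas 2 and 3 hold. Put $\Delta_t=f-g_t$, so that $r_t=\varepsilon+\Delta_t$.

*Proof of Proposition 4.* Fix $S$, and stop the run just before $\Theta_t(S)$ would exceed one. This decision precedes the draw of $H_t$. We bound the relevant expectations by $\ell^C\nu(S)$. Markov's inequality and a union bound over the $O(\ell)$ scales then give the assertion. Call a round *coarse* if $h_t\ge S$ and *fine* otherwise. By the definition of $\Theta$,
$$\sum_{\rm coarse}\rho_t(S/h_t)^{d+1}\le1,\qquad\sum_{\rm fine}\rho_t\sqrt{\nu(h_t)}\le\sqrt{\nu(S)}.\tag{14}$$

**Proof of (4).** Let $\xi=(I-\Pi_S)\varepsilon$ and $u_t=r_t-\xi$. Round $t$ leaves $(I-P_t)u_{t-1}$ unchanged, and $P_tu_t=(1-\rho_t)P_tu_{t-1}-\rho_tP_t\xi$. Hence
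$$\|u_t\|_n^2+\rho_t\|P_tu_{t-1}\|_n^2\le\|u_{t-1}\|_n^2+\rho_t\|P_t\xi\|_n^2,\qquad\|u_t\|_n\le\|u_{t-1}\|_n+\rho_t\|P_t\xi\|_n.$$
Use the first inequality in coarse rounds and the second in fine rounds. Induction gives
$$\Big(\|u_T\|_n^2+\sum_{\rm coarse}\rho_t\|P_tu_{t-1}\|_n^2\Big)^{1/2}\le\Big(\|u_0\|_n^2+\sum_{\rm coarse}\rho_t\|P_t\xi\|_n^2\Big)^{1/2}+\sum_{\rm fine}\rho_t\|P_t\xi\|_n.$$
The right side increases with $T$. By Lemma 2(a,b) and (14), its limit has mean square $\preceq\nu(S)$. Since $g_T=u_0-u_T$ on the sample and $r_t=u_t+\xi$, (4) follows.

**Proof of (5).** Let the cell $A$ meet $U$. The convex set $A\cap\mathcal X$ contains a ball of radius $c\underline h$. A homothety about the center of that ball shows that the points of $A$ within $\sqrt d\,\eta$ of its faces have $\mu$-measure at most $C(\eta/\underline h)\mu(A)$. By (6) the same holds for $\mu_n$. Only these points contribute to $[P_Hu]_U$, so
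$$[P_Hu]_U^2\le C(\eta/\underline h)\|P_Hu\|_n^2.\tag{15}$$

Split $g_T$ into the sum over fine rounds, the drift $g^{\rm d}=\sum_{\rm coarse}\rho_t(\mathbb E_{h_t}P_H)r_{t-1}$, and a martingale. Consider the squared Hilbert seminorm $\|\cdot\|_n^2+(\underline h/\eta)[\cdot]_U^2$. For the fine sum it is $\preceq\nu(S)$, by Lemma 2(a), (4), (14) and (15). For the martingale the same bound follows from Doob's inequality, (15) and the expectation bound behind (4). In particular $\|g^{\rm d}\|_n^2\preceq\nu(S)$.

That expectation bound also gives $\sum_{\rm coarse}\rho_t\mathbb E_{h_t}\|P_Hr_{t-1}\|_n^2\preceq\nu(S)$. For $\zeta$ on $U$, Cauchy–Schwarz and (14) therefore yield
$$\Big|\int g^{\rm d}d\zeta\Big|^2\preceq\nu(S)\sum_{\rm coarse}\rho_tD_{h_t}(\zeta)\le\kappa S^{-d-1}\nu(S)\|\zeta\|_-^2.$$
Point masses have finite $\|\cdot\|_-$-norm. So by duality, $g^{\rm d}$ agrees on $U$ with a continuous $\tilde g$ such that $\|\tilde g\|_+^2\preceq\kappa S^{-d-1}\nu(S)$.

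Apply (7) on the dyadic cubes in $U$ of side $u\asymp(\eta\underline h)^{1/2}$. A polynomial $p$ of degree at most $d$ on such a cube $Q$ has Lipschitz constant at most $C\sup_Q|p|/u$. Thus $|p|\ge\frac12\sup_Q|p|$ on a subcube of side $cu$, and (6) gives $u^d\sup_Qp^2\le C\int_Qp^2d\mu_n$. Consequently
$$[g^{\rm d}]_U^2\le C(\eta/u)^2\|g^{\rm d}\|_n^2+Cu^{d+1}\|\tilde g\|_+^2,$$
which proves (5). ∎

*Proof of Proposition 5.* We first record a uniform form of Markov's inequality. Let $Z_t\ge0$ be adapted, and let $\bar Z_T$ be the sum of their conditional expectations up to $T$. With probability at least $1-C\ell^{-3}$,
$$\sum_{t\le T}Z_t\le\ell^4(\bar Z_T+n^{-10})\quad\text{whenever }\bar Z_T\le n^{10}.\tag{16}$$
To see this, stop before $\bar Z$ exceeds each of the $O(\ell)$ dyadic levels in $[n^{-10},2n^{10}]$, and apply Markov's inequality. We use (16) for two sequences per scale. In each use $\bar Z_T\preceq1$, and the term $n^{-10}$ is negligible.

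**Step 1: a test scale.** Let $L$ be a power of two, comparable to a large power of $\ell$ chosen below. Until then, the exponents hidden in $\preceq$ do not depend on $L$.

Let $s$ maximize $\theta_T(s)\sqrt{\nu(s)}$ over dyadic $s\le S/L$. Call the maximum $V$, and put $\theta=\theta_T(s)$. The objective is increasing for $s\le\underline h$. Hence $s\ge\underline h/(2L)$, and both $s$ and $s/L$ are scales.

Grouping the rounds by dyadic width gives
$$\sum_{t\le T,\ h_t<s}\rho_t\sqrt{\nu(h_t)}\le\Theta_T(S/L)\sqrt{\nu(S/L)}\le C\ell V.\tag{17}$$
Together with (3), this implies
$$\ell^{-2}L^{-d-1}\sqrt{\nu(S)}\le V\le\sqrt{\nu(S)}\le\sqrt{\nu(s)/L}.\tag{18}$$
By (4), $\|\Delta_t\|_n^2\preceq\nu(S)$ for all $t\le T$. For large $L$, every such $\Delta_t$ therefore meets the hypothesis of Lemma 3 at scale $s$.

**Step 2: an energy inequality.** Let $z=\Pi_{s/L}\varepsilon$ and $\xi=\varepsilon-z$. We have
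$$\sum_{t\le T}\rho_t(2-\rho_t)\|P_tr_{t-1}\|_n^2=\|Y\|_n^2-\|r_T\|_n^2\le2\langle\varepsilon,g_T\rangle_n+\|f\|_n^2.\tag{19}$$
Subtracting $\langle\xi,g_T\rangle_n$ gives
$$\langle z,g_T\rangle_n\ge\sum_{t\le T}\rho_tE_t-\tfrac12\|f\|_n^2,\qquad E_t=\big(1-\tfrac{\rho_t}2\big)\|P_tr_{t-1}\|_n^2-\langle P_t\xi,P_tr_{t-1}\rangle_n.$$

For $h_t<s$, write
$$E_t=\langle P_t(z+\Delta_{t-1}),P_t(\varepsilon+\Delta_{t-1})\rangle_n-\tfrac{\rho_t}2\|P_tr_{t-1}\|_n^2.$$
Lemma 2(a,d) gives $E_t\ge c\nu(s)-\ell^C\big(\sqrt{\nu(S)\nu(h_t)}+\rho_t\nu(h_t)\big)$. By (17) and (18), the negative terms, weighted by $\rho_t$, sum to $\preceq V\sqrt{\nu(S)}\le L^{-1/2}\theta\nu(s)$.

For $h_t\ge s$, use $E_t\ge\frac14\|P_tr_{t-1}\|_n^2-\|P_t\xi\|_n^2$. By Lemma 2(b) and (16), the weighted negative terms sum to $\preceq L^{-1}\theta\nu(s)$. Call such a round *bad* if $\Delta_{t-1}$ meets the hypothesis of Lemma 3 and (12) holds. By that lemma and (16), bad rounds account for at most half of $\theta$.

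Combining both kinds of rounds, and now fixing $L$ large enough, we get
$$\sum_t\rho_tE_t\ge\tfrac1{10}\ell^{-C_1}\theta\nu(s).$$
By (18), $\theta\nu(s)=V\sqrt{\nu(s)}\succeq\nu(S)$, so the term $\|f\|_n^2$ is negligible for large $C_0$. Since $\|z\|_\infty\preceq\sqrt{\nu(s)}$, we conclude that
$$\int|g_T|\,d\mu_n\succeq V\succeq\sqrt{\nu(S)}.$$
If $S\le\underline h$, then all rounds have $h_t\ge s$. The rounds that are not bad make the left side of (19) at least $\frac12\ell^{-C_1}\theta\nu(s)\succeq\nu(S)$. This is the second assertion.

**Step 3: leaving the sample.** By (4) and the Paley–Zygmund inequality, there is a constant $C_2$ such that
$$\mu_n\{|g_T|\ge2y\}\ge\ell^{-C_2},\qquad y=\ell^{-C_2}\sqrt{\nu(S)}\le1.$$
Let $U$ consist of the dyadic cubes of side $\underline h$ at distance at least $\ell^{-C_2-1}$ from $\partial\mathcal X$. Then $\mu_n(\mathcal X\setminus U)\le\ell^{-C_2}/4$. Every cell of width $h$ meeting $U$ has $\mu(A)\succeq h^d$. So (8) and (9) show that $U$ is $\kappa$-regular with $\kappa\preceq1$, and (5) gives $[g_T]_U^2\le n^{-c}y^2$.

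The measure on pairs that defines $[\cdot]_U$ has one marginal equal to $\mu_n|_U$, and the other is at most $3\mu$. Markov's inequality for this measure gives $3\mu\{|g_T|\ge y\}\ge\ell^{-C_2}/2$. Thus $\|\operatorname{clip}g_T\|^2\succeq\nu(S)$. Enlarge $C_0$ if necessary. ∎

*Proof of Proposition 6.* Let $S_0$ be a scale such that $S_0/s_0$ is comparable to a large power of $\ell$, chosen below. Note that $S_0>\underline h$, because $\nu(s_0)\le Cn^{-4\gamma}$. Choose $a$ so that
$$\|f\|^2=\ell^{-C_0-2}\nu(S_0).$$
W.h.p., $\|f\|_n^2\le\ell\|f\|^2$ and $\|Y\|_n^2\le\sigma^2+n^{-2\gamma}$. There are three cases.

**Case 1: $\Theta_T(\underline h/2)>1$.** This quantity grows by at most $2^{-d-1}$ per round. So Proposition 5 applies at an earlier time with $S=\underline h/2$. The training error never increases, hence $\|r_T\|_n^2\le\|Y\|_n^2-\ell^{-C}n^{-\gamma}$. This violates (2).

**Case 2: $\Theta_T(\underline h/2)\le1<\Theta_T(S_0)$.** Let $S<S_0$ be the largest scale with $\Theta_T(S)\le1$. By (3), Proposition 5 applies. It gives $\|\operatorname{clip}g_T\|\ge2\|f\|$, so $\mathcal E(g_T)\ge\|f\|^2$.

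**Case 3: $\Theta_T(S_0)\le1$.** We show that the target has not been learned. Let $U$ be the union of the dyadic cubes of side $\underline h$ contained in $U_w$. It carries $f$, and by Proposition 1 it is $\kappa$-regular with $\kappa\preceq1/w$. Since $\nu(s_0)\le Cwn^{-4\gamma}$, we have $(\underline h/S_0)^d\le w$. So (5) gives $[g_T]_U^2\le\nu(S_0)$.

Put $q_t=\sum_A(\int_Af\,d\mu)^2/\mu_n(A)$, summed over the nonempty cells of $H_t$. Then $|\langle f,P_tu\rangle|\le\sqrt{q_t}\,\|P_tu\|_n$. By (6), the hypothesis, and the trivial bound $D_h(f\mu)\le\|f\|^2$, the conditional mean of $q_t$ is $\preceq\min\{1,(s_0/h_t)^{d+1}\}\|f\|^2$. Stop as in Proposition 4 and use (3). W.h.p., for all $T$ in this case,
$$\sum_{t\le T}\rho_tq_t\preceq(s_0/S_0)^{d/2}\|f\|^2.$$

Split
$$g_T=\sum_{h_t\ge S_0}\rho_tP_tr_{t-1}+\sum_{h_t<S_0}\rho_tP_t\Delta_{t-1}+\sum_{h_t<S_0}\rho_tP_t\varepsilon.$$
Here $\sum_{h_t<S_0}\rho_t\le1$. By Cauchy–Schwarz and (4), the first two sums have inner product $\preceq(s_0/S_0)^{d/4}\|f\|\sqrt{\nu(S_0)}$ with $f$ in absolute value.

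For the third sum, let $\tilde f$ equal $\int_Qf\,d\mu/\mu_n(Q)$ on each dyadic cube $Q$ of side $\eta$. Then $\|\tilde f\|_n\le C\|f\|$, and Cauchy–Schwarz gives
$$|\langle f,g\rangle-\langle\tilde f,g\rangle_n|\le C\|f\|\,[g]_U\quad\text{for every }g.$$
By Lemma 2(a,c) and (15), $|\langle f,P_t\varepsilon\rangle|\le n^{-c}\|f\|\sqrt{\nu(h_t)}$ when $h_t<S_0$. Summing with (14), we obtain
$$|\langle f,g_T\rangle|\preceq\big((s_0/S_0)^{d/4}+n^{-c}\big)\|f\|\sqrt{\nu(S_0)}.$$
The hidden exponent does not depend on $S_0/s_0$. We can therefore fix this ratio so that $|\langle f,g_T\rangle|\le\|f\|^2/4$.

Finally, $|g-\operatorname{clip}g|\le g^2$, so
$$|\langle f,g_T-\operatorname{clip}g_T\rangle|\le C\|f\|_\infty\big(\|g_T\|_n^2+[g_T]_U^2\big)\le\|f\|^2/4.$$
Hence $\langle f,f-\operatorname{clip}g_T\rangle\ge\|f\|^2/2$, and $\mathcal E(g_T)\ge\|f\|^2/4$. ∎

### 6.5 Proofs Related to Section 4.2

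*Proof of Theorem 2.* Let $k$ attain the maximum in $\Psi$, and write $s,w,\alpha$ for $s_k,w_k,\alpha_k$. Fix a nonzero smooth $\chi$ supported in $[1/4,3/4]$, and put
$$\phi(x)=s^\alpha\cos(x_d/s)\,\chi(x_1/w)\prod_{i\ge2}\chi(x_i).$$
For $d=1$, Assumption 1 gives $(s/w)^{2\alpha+1}=1/(nw^{2\alpha+3/2})\le n^{-c}$. Thus, in every dimension, the cosine oscillates polynomially faster than its envelope in the direction $x_d$. It follows that
$$\|\phi\|^2\asymp ws^{2\alpha}=\nu(\bar s_k),\qquad\int_{|\omega|<1/(2s)}|\hat\phi|^2=O(n^{-p})\quad\text{for every fixed }p.$$

For $d=1$ we have $\Gamma_w\le2/w$. For $d\ge2$ and $|\omega|\ge1/(2s)$,
$$\Gamma_w(\omega)\preceq1+sw^{-2}\big(1+w|\langle\omega,\mathbf n\rangle|\big),$$
and the product form of $\phi$ gives $\int|\hat\phi|^2(1+w|\langle\omega,\mathbf n\rangle|)\le C\|\phi\|^2$. In both cases, Proposition 1 yields
$$D_h(\phi\mu)\preceq G_k(s/h)^{d+1}\|\phi\|^2=(\bar s_k/h)^{d+1}\|\phi\|^2.$$

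By (1), $\bar s_k^{d+1}\le s^d$ and $s\le n^{-1/(d+3)}$. So Proposition 6 applies with $s_0=\bar s_k$ when $\gamma$ is small enough. It gives $f=a\phi$ with $\mathcal E(g_T)\ge\|f\|^2/4\succeq\Psi$.

It remains to check that $f\in\mathcal F$. We have $|f(x)-f(y)|\le Ca\min\{|x-y|,s\}^\alpha$ with $a\le1/\ell$. This gives the Hölder conditions on $B_1,\dots,B_k$, and $f$ vanishes on the remaining cubes. ∎

*Proof of Theorem 3.* Put $s=(nm)^{-1/(2\alpha+d)}$. The hypothesis on $m$ gives $s/m^{1/d}\le n^{-c}$. Let $x_0$ be the center of $\mathcal X$, and let $\psi$ be a nonzero smooth function supported in $[-1/16,1/16]^d$. Take
$$\phi(x)=s^\alpha\cos(x_d/s)\,\psi\big((x-x_0)/m^{1/d}\big).$$
Then $\|\phi\|^2\asymp ms^{2\alpha}=\nu(s)$, and the frequencies below $1/(2s)$ are negligible as before. With $w=3/4$ we have $\Gamma_w\le3$. So Proposition 1 verifies the hypotheses of Proposition 6 with $s_0=s$, for small $\gamma$. The resulting multiple of $\phi$ is the required target. ∎

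## 7 Conclusion

In this paper, we determined, up to logarithmic factors, what whole-domain boosting of random histogram transforms can achieve on the locally Hölder classes of [12]. Fitting residuals gives a real but partial adaptivity through the cells truncated by the boundary. Choosing bin widths and learning rates by feedback adds at most logarithms in the worst case, so it cannot replace the regional stopping of ABHT.

The lower bounds do not cover rules that inspect a transform before choosing its learning rate. They also do not cover the excess risk of iterates violating (2), whose error on the sample is necessarily large.
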